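\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\sdom}{\{-1,1\}}
\newcommand{\Jm}{\boldsymbol{J}}
\newcommand{\Wm}{\boldsymbol{W}}
\newcommand{\Mm}{\boldsymbol{M}}

\begin{document}

\title{An elementary derivation of the power spectrum and effective dimensionality of block-GOE networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Linear networks with block-\emph{Gaussian orthogonal ensemble} (block-GOE) connectivity model oscillatory neural activity near an instability. Grammenos and Hristopulos recently found their large-$N$ power spectrum in the stable regime, using Plancherel's identity and tabulated transforms of a Bessel function. We prove their theorem from Wigner's semicircle law by real one-variable calculus. A change of variable turns the integrand into a rational function plus an odd one. Each of the two spectral branches then has mean $2/[b(a+b)]$, where $a$ and $b$ are the semi-axes of an explicit ellipse. The formula holds at every frequency throughout the stable regime. The same change of variable proves their formula for the second moment, which determines the effective dimensionality.
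\end{abstract}

\maketitle

\section{Introduction.}

According to the \emph{critical brain hypothesis}, neural systems work close to a dynamical instability. Linear networks with random couplings make it possible to calculate how this proximity shapes the covariance of the activity~\cite{Hu}. Calvo \emph{et al.}~\cite{Calvo} studied the question frequency by frequency and introduced the block-GOE network, which loses stability at a nonzero frequency.

Grammenos and Hristopulos~\cite{GH} obtained a closed form for the \emph{network-averaged power spectrum} (NAPS) of this model in the large-$N$ limit and the stable regime. This is their Theorem~1. The task is to integrate a Lorentzian against the semicircle density. They Fourier transform both factors, apply Plancherel's identity, and evaluate a tabulated Laplace transform of $J_1(x)/x$ at complex arguments. Their Theorem~2, on the second moment, takes a convolution and another Bessel transform.

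The standard alternative is the resolvent. Krumbeck \emph{et al.}~\cite[Eqs.~(4) and (5)]{Krumbeck} and Baron~\cite[Eq.~(124)]{Baron} use it to express the power spectra of ensembles that include symmetric couplings. In the present model, the required integral is a multiple of the imaginary part of the Stieltjes transform of the semicircle law. This route is short if that transform is granted, but granting it amounts to quoting the integral. A complete proof must evaluate the transform, select the branch of a complex square root, and separate its real and imaginary parts.

Our contribution is a proof that needs no integral transform. Once the matrix is diagonalized, the NAPS follows from an identity between two quadratics, a real change of variable, and $\int_{\rr}\dd t/(1+t^2)=\pi$. No special function, series, contour, or branch choice occurs, and the frequencies excluded from the formula of Ref.~\cite{GH} need no separate treatment. The whole evaluation is Appendix~\ref{app:derivation}. The same change of variable gives Theorem~2 of Ref.~\cite{GH}. We do not revisit the time-domain results of that paper, which are derived there independently.

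The ideas behind the two steps are classical. The quadratic identity is a degenerate case of Ivory's lemma on confocal ellipses, and the cancellation that follows is a planar form of Newton's pairing of the two ends of a chord~\cite{Newton}. The two are traditionally combined to find the attraction of an ellipsoidal shell~\cite{IT}. A similar cancellation underlies the Cauchy--Schl\"omilch transformation~\cite{CS}. We verify directly everything that we use from these sources. The only result quoted in the proofs of our theorems is Wigner's law, which is also the starting point of Ref.~\cite{GH}.

\section{Theoretical framework.}

The state $\mathbf{v}\in\rr^N$, with $N$ even, obeys
\begin{equation}
\dot{\mathbf{v}}=\Mm\mathbf{v}+\boldsymbol{\xi},
\qquad \Mm\triangleq-\mathbb{I}+g\Wm,
\end{equation}
where $\boldsymbol{\xi}$ is unit white noise and $g\ge0$. The block-GOE interaction matrix is~\cite{Calvo,GH}
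\begin{equation}
\Wm\triangleq\begin{bmatrix}\alpha\Jm&-\beta\Jm\\ \beta\Jm&\alpha\Jm\end{bmatrix},
\qquad \alpha>0,\quad\beta\in\rr .
\end{equation}
Here $\Jm$ is real symmetric of order $N/2$. Its entries on and above the diagonal are independent centered Gaussians, with variance $2/N$ off the diagonal and $1/N$ on it. We use the parameters $\eta\triangleq2\alpha g$ and $\kappa\triangleq\beta/\alpha$ of Ref.~\cite{GH}. The \emph{stable regime} is $0\le\eta<1$, and $\eta=1$ is the \emph{edge of instability}.

The \emph{spectral density matrix} (SDM) at frequency $\omega\in\rr$ is
\begin{equation}
\mathbf{S}(\omega)\triangleq(\Mm+\iu\omega\mathbb{I})^{-1}(\Mm^\top-\iu\omega\mathbb{I})^{-1}.
\label{eq:sdm}
\end{equation}
We keep this definition at the edge, and assume throughout that
\begin{equation}
0\le\eta<1,\qquad\text{or}\qquad \eta=1\ \text{ and }\ \omega\neq\pm\kappa .
\label{eq:range}
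\end{equation}

\begin{definition}[NAPS and NED]
Let $\ee[\lambda^n(\omega)]$ be the $n$-th moment of the limiting spectral distribution of $\mathbf{S}(\omega)$ as $N\to\infty$. The large-$N$ NAPS is $\ee[\lambda(\omega)]$. The large-$N$ \emph{normalized effective dimensionality} (NED) is
\begin{equation}
D_\infty(\omega)\triangleq\frac{\ee[\lambda(\omega)]^2}{\ee[\lambda^2(\omega)]}.
\label{eq:ned}
\end{equation}
\end{definition}

Appendix~\ref{app:moments} shows that the limiting distribution exists and that its moments are the limits in probability of $N^{-1}\Tr[\mathbf{S}^n(\omega)]$.

\section{Theoretical contributions}

The eigenvalues of $g\Wm$ form two branches, labeled by $\sigma\in\sdom$. For large $N$, branch $\sigma$ fills the segment with endpoints $\pm\eta(1+\iu\sigma\kappa)$. The half-length of this segment, and the distances from its endpoints to $1-\iu\omega$, are
\begin{equation}
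\begin{split}
k&\triangleq\eta\sqrt{1+\kappa^2},\\
r_\pm&\triangleq\sqrt{(1\mp\eta)^2+(\omega\pm\sigma\kappa\eta)^2}.
\end{split}
\end{equation}
The ellipse through $1-\iu\omega$ with foci at the endpoints has semi-axes
\begin{equation}
a\triangleq\frac{r_++r_-}{2},\qquad b\triangleq\sqrt{a^2-k^2}.
\label{eq:ab}
\end{equation}
The proof will show that $b>0$. For comparison, the results of Ref.~\cite{GH} are written in terms of
\begin{equation}
\begin{aligned}
A&\triangleq|\kappa+\sigma\omega|, & B&\triangleq\sigma\kappa\omega-1,\\
C&\triangleq\eta(1+\kappa^2)/2,\quad & H&\triangleq B^2-A^2-4C^2 .
\end{aligned}
\end{equation}
We suppress the dependence of these quantities on $\omega$, $\eta$, $\kappa$, and $\sigma$.

\subsection{Network-averaged power spectrum}

\begin{theorem}[NAPS closed form]
\label{thm:naps}
Under condition~\eqref{eq:range},
\begin{equation}
\ee[\lambda(\omega)]=\frac12\sum_{\sigma\in\sdom}\Lambda_1,
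\qquad
\Lambda_1=\frac{2}{b(a+b)}.
\label{eq:L1}
\end{equation}
If $\eta>0$ and $\omega\neq-\sigma\kappa$, then equivalently
\begin{equation}
\Lambda_1=\frac{\sqrt2\left[\sqrt{H^2+4A^2B^2}-H\right]^{1/2}}{\eta^2(1+\kappa^2)A}
-\frac{2}{\eta^2(1+\kappa^2)}.
\label{eq:L1rad}
\end{equation}
\end{theorem}

Appendix~\ref{app:first} contains the proof. Equation~\eqref{eq:L1rad} is Theorem~1 of Ref.~\cite{GH}. Its right-hand side is undefined at $\eta=0$ and at $\omega=-\sigma\kappa$. Equation~\eqref{eq:L1} is continuous throughout the stable regime, so it supplies the limiting values there.

\subsection{Normalized effective dimensionality}

\begin{theorem}[Second moment]
\label{thm:second}
Under condition~\eqref{eq:range},
\begin{equation}
\ee[\lambda^2(\omega)]=\frac12\sum_{\sigma\in\sdom}\Lambda_2,
\qquad
\Lambda_2=\frac{a}{b^3\,r_+r_-}.
\label{eq:L2}
\end{equation}
If $\eta>0$ and $\omega\neq-\sigma\kappa$, then equivalently
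\begin{equation}
\Lambda_2=\frac1{A^2}\Bigg[\frac{2\pi}{\eta^2}\sum_{\zeta\in\sdom}G_\zeta
+\frac{1+\kappa^2}{2}\Lambda_1\Bigg],
\label{eq:L2rad}
\end{equation}
where $F_\zeta\triangleq2\pi(A+\iu\zeta B)/C$ and, with the principal square root,
\begin{equation}
G_\zeta\triangleq\frac1{4\pi}\Bigg[1-\frac{F_\zeta}{\sqrt{(4\pi)^2+F_\zeta^2}}\Bigg].
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:second}. Equation~\eqref{eq:L2rad} is Theorem~2 of Ref.~\cite{GH}. The critical scaling laws in Lemmas~1 and~3 of that paper can be read off from Eqs.~\eqref{eq:L1} and~\eqref{eq:L2}.

\begin{corollary}[Behavior near $\omega_C$]
\label{cor:edge}
Let $\eta=1$, $\kappa>0$, and $\omega_C\in\{-\kappa,\kappa\}$, so that $k=\sqrt{1+\kappa^2}$. As $\omega\to\omega_C$,
\begin{align}
\ee[\lambda(\omega)]&\sim\frac{\sqrt{k\mp\kappa}}{k}\,|\omega-\omega_C|^{-1/2},\\
D_\infty(\omega)&\sim\frac{4\sqrt{k\pm\kappa}}{k^2}\,|\omega-\omega_C|^{3/2},
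\end{align}
with the upper signs for $|\omega|>\kappa$ and the lower signs for $|\omega|<\kappa$.
\end{corollary}

The calculation is in Appendix~\ref{app:edge}. For $\omega\neq\pm\kappa$, continuity shows that setting $\eta=1$ is the same as taking the limit $\eta\to1^-$ used in Ref.~\cite{GH}.

\section{Conclusions}

In the stable regime, the first two large-$N$ moments of the block-GOE spectral density matrix follow from the semicircle law and one real change of variable. The power carried by a branch depends on frequency only through the confocal ellipse on which $1-\iu\omega$ lies. At the edge of instability, with $\kappa>0$, one of the two ellipses flattens onto its spectral segment as $\omega\to\pm\kappa$. The divergence of the NAPS and the collapse of the NED both come from this degeneration.

\appendix

\section{Integral form of the moments $\ee[\lambda^n(\omega)]$}
\label{app:moments}

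This reduction is the one used in Refs.~\cite{Calvo,GH}, and we include its proof for completeness. We have
\begin{equation}
g\Wm=\eta\begin{bmatrix}1&-\kappa\\ \kappa&1\end{bmatrix}\otimes\frac{\Jm}{2}.
\end{equation}
The first factor has orthonormal eigenvectors $(1,-\iu\sigma)^\top/\sqrt2$ with eigenvalues $1+\iu\sigma\kappa$. Let $x_1,\dots,x_{N/2}$ be the eigenvalues of $\Jm/2$. Then $\Mm+\iu\omega\mathbb{I}$ is unitarily diagonalizable, with eigenvalues $-1+\iu\omega+\eta(1+\iu\sigma\kappa)x_j$. The two factors in Eq.~\eqref{eq:sdm} are adjoint to each other, so the SDM eigenvalues on branch $\sigma$ are $1/Q(x_j)$, where
\begin{equation}
\begin{split}
Q(x)&\triangleq(1-\eta x)^2+(\omega+\sigma\kappa\eta x)^2\\
&=k^2x^2+2\eta Bx+1+\omega^2 .
\end{split}
\label{eq:Q}
\end{equation}
Condition~\eqref{eq:range} gives $Q>0$ on $[-1,1]$. Elsewhere $Q$ has at most one real zero, which almost surely is not one of the $x_j$.

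Wigner's law~\cite[Theorem~2.1.1]{AGZ} states that the empirical distribution of the $x_j$ converges weakly, in probability, to the density $(2/\pi)\sqrt{1-x^2}$ on $[-1,1]$. Since $1/Q$ is continuous near this interval, the limiting distribution on each branch is the image of that density under $1/Q$. Each branch holds half of the eigenvalues, and therefore
\begin{equation}
\ee[\lambda^n(\omega)]=\frac12\sum_{\sigma}\Lambda_n,
\quad
\Lambda_n\triangleq\frac2\pi\int_{-1}^{1}\frac{\sqrt{1-x^2}}{Q(x)^n}\,\dd x .
\label{eq:Ln}
\end{equation}

\begin{remark}
It is also known that $\max_j|x_j|\to1$ in probability~\cite[Theorem~2.1.22]{AGZ}. With probability tending to one, all $x_j$ thus lie in a fixed interval on which $1/Q$ is bounded and continuous. Hence $N^{-1}\Tr[\mathbf{S}^n(\omega)]\to\ee[\lambda^n(\omega)]$ in probability. The proofs below do not use this.
\end{remark}

\section{First moment $\ee[\lambda(\omega)]$}
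\label{app:first}

\subsection{Derivation}
\label{app:derivation}

If $\eta=0$, then $Q=a^2=b^2$ is constant and Eq.~\eqref{eq:L1} is immediate. Let $\eta>0$.

\emph{Step 1: match $Q$ to a square at both endpoints.} Since $r_\pm=\sqrt{Q(\pm1)}>0$, the number
\begin{equation}
p\triangleq\frac{r_+-r_-}{r_++r_-}
\end{equation}
satisfies $|p|<1$ and $a(1\pm p)=r_\pm$. The polynomial $Q(x)-a^2(x+p)^2$ therefore vanishes at $x=\pm1$. Its coefficient of $x^2$ is $k^2-a^2$, so it equals $(a^2-k^2)(1-x^2)$. It is positive at $x=-p$. Hence $b>0$ and
\begin{equation}
Q(x)=a^2(x+p)^2+b^2(1-x^2).
\label{eq:ivory}
\end{equation}

\emph{Step 2: integrate in $t=(x+p)/\sqrt{1-x^2}$.} Explicitly, put $x=\sin\theta$, where
\begin{equation}
\theta=\arctan t-\arcsin\frac{p}{\sqrt{1+t^2}},\qquad t\in\rr .
\label{eq:theta}
\end{equation}
Then
\begin{equation}
\frac{\dd\theta}{\dd t}=\frac1{1+t^2}\Bigg(1+\frac{pt}{\sqrt{1+t^2-p^2}}\Bigg).
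\label{eq:jac}
\end{equation}
The last fraction has modulus at most $|p|<1$, so $\theta$ increases from $-\pi/2$ to $\pi/2$. Taking the sine of $\arctan t-\theta$ in Eq.~\eqref{eq:theta} gives $t\cos\theta-\sin\theta=p$, as intended. Equation~\eqref{eq:ivory} becomes
\begin{equation}
Q(\sin\theta)=(a^2t^2+b^2)\cos^2\theta .
\label{eq:Qt}
\end{equation}

In Eq.~\eqref{eq:Ln} with $n=1$, this factor $\cos^2\theta$ cancels against $\sqrt{1-x^2}\,\dd x=\cos^2\theta\,\dd\theta$. What remains, $1/(a^2t^2+b^2)$, is bounded and even in $t$, so the odd term of Eq.~\eqref{eq:jac} integrates to zero. Using $a^2-b^2=k^2$,
\begin{align}
\Lambda_1&=\frac2\pi\int_{\rr}\frac{\dd t}{(a^2t^2+b^2)(1+t^2)}\notag\\
&=\frac{2}{\pi k^2}\int_{\rr}\left(\frac{a^2}{a^2t^2+b^2}-\frac1{1+t^2}\right)\dd t\notag\\
&=\frac2{k^2}\left(\frac ab-1\right)=\frac{2}{b(a+b)} .
\label{eq:L1done}
\end{align}
This proves Eq.~\eqref{eq:L1}.

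\subsection{Nested-radical form}

It remains to change notation. Let $\eta>0$ and $A>0$, and put $d\triangleq ap$ and $h\triangleq\eta A/b$. Comparing coefficients in Eqs.~\eqref{eq:Q} and~\eqref{eq:ivory} gives $\eta B=ad$ and $1+\omega^2=d^2+b^2$. Since $A^2+B^2=(1+\kappa^2)(1+\omega^2)$, we obtain
\begin{equation*}
\eta^2A^2=k^2(d^2+b^2)-a^2d^2=b^2(k^2-d^2).
\end{equation*}
Altogether,
\begin{equation}
\begin{gathered}
\eta A=bh,\qquad \eta B=ad,\\
2\eta C=k^2=a^2-b^2=d^2+h^2 .
\end{gathered}
\label{eq:dict}
\end{equation}
It follows that
\begin{align*}
\eta^2H&=a^2d^2-b^2h^2-(a^2-b^2)(d^2+h^2)\\
&=b^2d^2-a^2h^2 ,
\end{align*}
and hence $\eta^2\sqrt{H^2+4A^2B^2}=b^2d^2+a^2h^2$. Subtracting,
\begin{equation}
\sqrt{H^2+4A^2B^2}-H=\frac{2a^2h^2}{\eta^2}=\frac{2a^2A^2}{b^2}.
\end{equation}
The right-hand side of Eq.~\eqref{eq:L1rad} is thus $(2/k^2)(a/b-1)$, which is $\Lambda_1$ by Eq.~\eqref{eq:L1done}. This completes the proof of Theorem~\ref{thm:naps}. \hfill$\square$

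\section{Second moment $\ee[\lambda^2(\omega)]$}
\label{app:second}

\subsection{Derivation}

The case $\eta=0$ is again immediate. For $\eta>0$, insert Eq.~\eqref{eq:Qt} into Eq.~\eqref{eq:Ln} with $n=2$ and write $s=\tan\theta$. This gives
\begin{equation}
\Lambda_2=\frac2\pi\int_{\rr}\frac{1}{(a^2t^2+b^2)^2}\,\frac{\dd s}{\dd t}\,\dd t .
\end{equation}
The relation $t\cos\theta-\sin\theta=p$ reads $t-s=p\sqrt{1+s^2}$. Squaring it and completing the square in $s$ yields
\begin{equation*}
\left[t-(1-p^2)s\right]^2=p^2(1+t^2-p^2).
\end{equation*}
The bracket equals $p(\sqrt{1+s^2}+ps)$, which has the sign of $p$. Therefore
\begin{equation}
(1-p^2)s=t-p\sqrt{1+t^2-p^2},
\end{equation}
and $\dd s/\dd t$ is $1/(1-p^2)$ plus a bounded odd function of $t$. The odd term drops out as before. With $\int_{\rr}(1+u^2)^{-2}\dd u=\pi/2$ and $a^2(1-p^2)=r_+r_-$, we find
\begin{equation}
\Lambda_2=\frac{2}{\pi(1-p^2)}\cdot\frac{\pi}{2ab^3}=\frac{a}{b^3r_+r_-},
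\end{equation}
which is Eq.~\eqref{eq:L2}.

\subsection{Complex-radical form}

Let $\eta>0$ and $A>0$. Equation~\eqref{eq:dict} gives $F_\zeta=4\pi(bh+\iu\zeta ad)/k^2$ and
\begin{equation*}
k^4+(bh+\iu\zeta ad)^2=(ah+\iu\zeta bd)^2 .
\end{equation*}
Since $ah>0$, the principal square root of the left-hand side is $ah+\iu\zeta bd$. We also have $r_+r_-=a^2-d^2=b^2+h^2$ and $a^2h^2+b^2d^2=k^2r_+r_-$. Hence
\begin{equation}
2\pi\sum_\zeta G_\zeta=1-\mathrm{Re}\,\frac{bh+\iu ad}{ah+\iu bd}=1-\frac{ab}{r_+r_-}.
\end{equation}
By Eq.~\eqref{eq:L1done}, the right-hand side of Eq.~\eqref{eq:L2rad} is then
\begin{equation}
\frac1{b^2h^2}\left(\frac ab-\frac{ab}{b^2+h^2}\right)=\frac{a}{b^3r_+r_-}.
\end{equation}
This completes the proof of Theorem~\ref{thm:second}. \hfill$\square$

\subsection{Behavior close to $\omega_C$}
\label{app:edge}

Let $\eta=1$ and $\kappa>0$. Both moments are even in $\omega$, because $Q$ is unchanged under $(\omega,\sigma)\mapsto(-\omega,-\sigma)$. We may therefore take $\omega=\kappa+\varepsilon$ with $\varepsilon\to0$.

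On the branch $\sigma=1$, we have $r_+\to2\kappa$, $r_-\to2$, and $b^2\to2\kappa$, so $\Lambda_1$ and $\Lambda_2$ stay bounded. On the branch $\sigma=-1$,
\begin{equation*}
r_+=|\varepsilon|,\qquad r_-=2k+\kappa\varepsilon/k+O(\varepsilon^2).
\end{equation*}
Thus $a\to k$ and $b^2\sim(k\pm\kappa)|\varepsilon|$, where $\pm$ is the sign of $\varepsilon$. In terms of this $b$, Eqs.~\eqref{eq:L1}, \eqref{eq:L2}, and~\eqref{eq:ned} give
\begin{equation}
\ee[\lambda]\sim\frac1{kb},\quad
\ee[\lambda^2]\sim\frac1{4b^3|\varepsilon|},\quad
D_\infty\sim\frac{4b|\varepsilon|}{k^2}.
\end{equation}
Corollary~\ref{cor:edge} follows from $(k+\kappa)(k-\kappa)=1$. \hfill$\square$

\end{document}
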